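# A Short Proof of the Corrected Equilibrium Theorem for a Resource Allocation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee studies a Bayesian game in which $c$ units of a resource are granted smallest request first, on an all-or-nothing basis. The main theorem of the May 2026 paper concerns two players with censored exponential demands and a convex request cost. It asserts that every output of a construction algorithm is a Nash equilibrium. This is false as stated, and we give a short proof of exactly when it holds.

If best responses are limits of maximizing sequences, as Lee's "argsup" notation suggests, an output is an equilibrium if and only if one explicit inequality holds. The largest cap that the algorithm allows always satisfies it. If best responses must be attained, the cap must also equal $c/2$. The same argument proves the two-player theorem of Lee's later revision in full, including its converse. We also show that, for non-increasing demand densities, the Gaussian construction of the May 2026 paper stops in its first pass.

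## I. Introduction

Dividing a limited resource among competing users is a basic task in computing and communication systems. It is often settled by a fairness rule [3], [4]. When users decide for themselves how much to request, the task becomes a game. Lee [1] introduced a game in which small requests have priority, and studied alternating identity-and-flat (AIF) strategies. The main theorem [1, Theorem 6] asserts that the two strategies produced by a certain algorithm form a Nash equilibrium. The algorithm caps one player's request at a level $t$, chosen freely from an interval $[\ell,v_i^*]$.

The closest work is Lee's revision [2]. It observes that a cap above $c/2$ can be undercut, an effect familiar from capacity-constrained price competition [5]. It then replaces the algorithm by one that caps at $c/2$ and may report failure. Its Theorem 6 states that every returned profile is a Nash equilibrium, and that failure is reported only when no AIF equilibrium exists.

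We take from [1] the construction, the record-high view of best responses, and the use of concavity. The undercutting objection and the upper bound in (6) appear in [2]. So does the idea of combining ties with concavity to exclude other equilibria. Everything that we use is proved below. Our comparisons with [2] refer to its Sections I and II; we have not examined its appendices or its Gaussian analysis.

This paper makes three contributions.

1. We show that [1, Theorem 6] cannot be proved at its stated strength. It fails in one of the examples of [1], through a deviation that involves no tie. Theorem 5 determines exactly which outputs are equilibria, under both readings of "best response".
2. We obtain a single short proof of the valid part of [1, Theorem 6] and all of [2, Theorem 6]. We work with the left limit of the payoff, which depends on the opponent through one tail probability. This removes the generalized inverses, the two transcendental thresholds of [1], and the separate verification for each shape of output. The revision excludes final identity intervals, first caps above $c/2$, and recovery by both players in three separate arguments. One comparison of three points replaces all three.
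3. For non-increasing demand densities, we strengthen the finite termination theorem [1, Theorem 18] to termination in the first pass.

The paper is organized as follows. Section II treats the two-player game, with payoffs in Section II-A and equilibria in Section II-B. Section III treats the Gaussian model and is independent of Section II. Section IV gives the counterexample, and Section V concludes. The proofs are in the appendices.

## II. Two-player Resource Allocation Games

Fix a capacity $c>0$ and write $h=c/2$. The private demands $V_1,V_2$ are independent exponential random variables with rates $\lambda_1,\lambda_2>0$, censored at $c$. Thus $\Pr(V_i\ge x)=e^{-\lambda_i x}$ for $0\le x\le c$.

Each player submits a request in $[0,c]$. The smaller request is granted, and the larger one is granted only if it still fits. A fair coin orders equal requests. A player with demand $v$ and request $x$ pays $\psi(x)$, and receives $\min\{x,v\}$ if the request is granted. The assumptions are those of [1].

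**Assumption 1.** The cost $\psi\in C^2[0,c]$ is non-decreasing and convex, with $\psi(0)=0$ and $\psi'(h)<1$.

**Assumption 2.** Player $i$ requests $X_i=s_i(V_i)$, where $s_i$ is non-decreasing and $0\le s_i(v)\le v$.

Deviations may be arbitrary requests in $[0,c]$. A strategy $s$ is *AIF* if there are points $0=\tau_0<\dots<\tau_{m+1}=c$ such that, on $[\tau_k,\tau_{k+1})$, we have $s(v)=v$ for even $k$ and $s(v)=\tau_k$ for odd $k$. The last interval includes $c$.

### A. Conditional Expected Payoffs

Fix the strategy of the opponent $-i$. A request $x\le h$ is granted with probability $r_i(x)=1$. For $x>h$,

$$
r_i(x)=\Pr(X_{-i}\le c-x)+\Pr(X_{-i}>x)+\tfrac12\Pr(X_{-i}=x). \tag{1}
$$

The last two terms add up to the average of $\Pr(X_{-i}>x)$ and $\Pr(X_{-i}\ge x)$. Hence $r_i$ is non-increasing, and requesting more than one's demand never helps. A player with demand $v$ therefore maximizes

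$$
p_i(x)=x\,r_i(x)-\psi(x) \tag{2}
$$

over $[0,v]$. Because of ties, the supremum need not be attained. Best responses are defined in [1] by an "argsup", which can be read in two ways. We treat both.

**Definition 3.** A profile is an *argsup equilibrium* if, for every $i$ and $v$, the request $s_i(v)$ is the limit of a maximizing sequence for $p_i$ on $[0,v]$. It is a *Nash equilibrium* if $s_i(v)$ always attains the supremum.

Let $\bar p_i$ be the payoff obtained by replacing $\tfrac12$ with $1$ in (1). Then $\bar p_i(x)=p_i(x^-)\ge p_i(x)\ge p_i(x^+)$ wherever these limits are defined. So $p_i$ and $\bar p_i$ have the same supremum on $[0,v]$, and $\bar p_i(y)$ is the largest limit of $p_i$ along sequences in $[0,v]$ tending to $y$. The two notions thus require, for both players and all $0\le x\le v\le c$,

$$
\bar p_i(s_i(v))\ge \bar p_i(x)\qquad\text{(argsup)}, \tag{3}
$$

$$
p_i(s_i(v))\ge \bar p_i(x)\qquad\text{(Nash)}. \tag{4}
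$$

For $x\in[h,c]$ define

$$
L_i(x)=x\bigl(1-e^{-\lambda_{-i}(c-x)}\bigr)-\psi(x),\qquad
P_i(x)=L_i(x)+xe^{-\lambda_{-i}x}. \tag{5}
$$

These are the functions $p_{i,\mathrm L}(x,c)$ and $p_{i,\mathrm I}(x)$ of [1]. On $[0,h]$ set $P_i(x)=x-\psi(x)$, which agrees with (5) at $h$. On that interval $p_i=\bar p_i=P_i$, and this function is strictly increasing.

**Lemma 4.**

1. The functions $L_i$ and $P_i$ are strictly concave on $[h,c]$.
2. Suppose that $s_{-i}$ is the identity on $[0,h]$. Then for $x\in(h,c]$,
$$
\bar p_i(x)=L_i(x)+x\Pr(X_{-i}\ge x)\le P_i(x), \tag{6}
$$
with equality if $s_{-i}(x)=x$.

The proof is in Appendix A.

### B. Equilibrium Strategies

Let $v_k^*$ be the maximizer of $P_k$ on $[h,c]$, and let $M_k=\max_{[h,c]}L_k$. By Lemma 4, $P_k$ is strictly increasing on $[0,v_k^*]$.

Choose a player $i$, write $j=-i$, and choose a cap $t$ with $h\le t\le\min\{v_1^*,v_2^*\}$. For both players,

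$$
L_k(x)<P_k(x)\le P_k(t),\qquad h\le x\le t. \tag{7}
$$

The profile $S(i,t)$ consists of $s_i(v)=\min\{v,t\}$ and the following strategy $s_j$.

- **Case A: $M_j\le P_j(t)$.** Set $s_j(v)=\min\{v,t\}$, $a=c$ and $\gamma=0$.
- **Case B: $M_j\ge P_j(t)$.** Let $b$ be the maximizer of $L_j$. By (7) and $L_j(c)\le0<P_j(t)$, we have $t<b<c$. Let $a$ be the unique root of $L_j(a)=P_j(t)$ in $(t,b]$. Set $\gamma=e^{-\lambda_j a}$ and
$$
s_j(v)=\begin{cases}\min\{v,t\},&v<a,\\ \min\{v,b\},&v\ge a.\end{cases}
$$

If $M_j=P_j(t)$, either case may be used. In both cases $\gamma=\Pr(X_j>t)$.

Algorithm 1 of [1] chooses $i$ with $v_i^*\le v_j^*$ and returns $S(i,t)$ for an arbitrary $t\in[\ell,v_i^*]$. Here $\ell$ is the least $x\in[h,c]$ with $P_i(x)\ge M_i$. Remark 7 accounts for the other branches of that algorithm. Our main result is the following theorem, proved in Appendix A.

**Theorem 5.** Consider the two-player game with censored exponential demands, under Assumptions 1 and 2.

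1. The profile $S(i,t)$ is an argsup equilibrium if and only if
$$
L_i(x)+\gamma x\le P_i(t)\qquad\text{for all }x\in(t,a]. \tag{8}
$$
2. Condition (8) holds if $t=v_i^*$. In Case A it holds if and only if $t\ge\ell$.
3. The profile $S(i,t)$ is a Nash equilibrium if and only if (8) holds and $t=h$.
4. Every Nash equilibrium in AIF strategies is of the form $S(i,h)$.

Thus, in the argsup sense, [1, Theorem 6] holds for all parameters when $t=v_i^*$. It also holds for every allowed $t$ that leads to Case A. What the bound $t\ge\ell$ overlooks is the term $\gamma x$. When player $j$ makes large requests, player $i$ gains priority by requesting slightly less.

The theorem also contains [2, Theorem 6]. The three cases below are the branches of the revised algorithm.

**Corollary 6.** Under the same assumptions, let $P_{\rm safe}=h-\psi(h)$.

1. If $M_1,M_2\le P_{\rm safe}$, then $s_1(v)=s_2(v)=\min\{v,h\}$ is a Nash equilibrium.
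2. If $M_1,M_2>P_{\rm safe}$, there is no AIF Nash equilibrium.
3. Suppose that $M_i\le P_{\rm safe}<M_j$. If $\sup_{h<x\le c}p_i(x)\le P_{\rm safe}$ in the profile $S(i,h)$, this profile is a Nash equilibrium. Otherwise there is no AIF Nash equilibrium.

**Remark 7.** The branch of [1, Algorithm 1] that returns two identity functions is the case $t=v_1^*=v_2^*=c$.

The algorithm also has a branch with two switch points, inside Case B. Its condition in the text of [1] implies $\lambda_i c<1$. But then

$$L_j(x)\le\lambda_i x(c-x)-\psi(h)<h-\psi(h)\le P_j(t),$$

so Case B does not occur. The pseudocode has the other player's index in this test, and we follow the text. As noted in [2], such a response could not be optimal anyway, since demand $c$ would earn $-\psi(c)$.

Finally, [1] and [2] set $s_j(a)=t$ in Case B. This changes nothing, because $\Pr(V_j=a)=0$ and $\bar p_j(t)=\bar p_j(a)$.

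## III. Gaussian Mean-Field Equilibrium Analysis

We now consider the Gaussian model of [1], with $n\ge2$ identical players and capacity $c_n>0$.

**Assumption 8.** The demand density $f$ is non-increasing on $(0,\infty)$. The cost $\psi$ is non-decreasing and continuously differentiable, with $\psi'(0)<1$.

Let $F$ be the distribution function of $f$. Put $\mu(x)=\int_0^x yf(y)\,dy$ and $\nu(x)=\int_0^x y^2f(y)\,dy$. Suppose that a request $x>0$ is preceded by all smaller demands and by an additional mass $q$ of requests equal to $x$. Define

$$
m=\mu(x)+xq,\qquad N=c_n-x-(n-1)m,
$$

$$
D=\sqrt{(n-1)\bigl(\nu(x)+x^2q-m^2\bigr)},\qquad W=N/D.
$$

The Gaussian payoff is $G(x,q)=x\Phi(W)-\psi(x)$, where $\Phi$ is the standard normal distribution function.

Algorithm 2 of [1] follows the identity up to $\tau$, the largest point of $[0,c_n]$ such that $p_{\rm I}(x)=G(x,0)$ is increasing on $(0,\tau]$. It then examines

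$$
p_{\rm F}(v)=G\Bigl(\tau,\frac{F(v)-F(\tau)}2\Bigr),\qquad \tau\le v\le c_n .
$$

If $p_{\rm F}'(\tau^+)<0$, it starts a flat interval. It stops if $p_{\rm F}$ stays below $p_{\rm I}(\tau)$. This test must be read for $v>\tau$, since $p_{\rm F}(\tau)=p_{\rm I}(\tau)$. If $\tau=c_n$ or $f(\tau^+)=0$, no demand lies in $(\tau,c_n]$ and the construction is already complete.

**Theorem 9.** Under Assumption 8, $\tau>0$ and $p_{\rm F}$ is non-increasing. If $\tau<c_n$ and $f(\tau^+)>0$, then $p_{\rm F}'(\tau^+)<0$ and $p_{\rm F}(v)<p_{\rm I}(\tau)$ for all $v\in(\tau,c_n]$. Hence the construction stops in its first pass, with $s(v)=\min\{v,\tau\}$.

The proof is in Appendix B. It needs no analyticity, tail condition or large-$n$ approximation. Monotonicity of the flat success probability is asserted in [1, Proposition 12], but the flat case is not proved there, and this consequence is not drawn.

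**Remark 10.** The proof of [1, Theorem 19] tests an AIF strategy by maximizing, over $[0,v]$, the function equal to $p_{\rm I}$ up to $\tau$ and to $p_{\rm F}$ afterwards. By Theorem 9, $\min\{v,\tau\}$ passes this test.

This is weaker than Nash equilibrium. If $F(\tau)<1$, the tie convention of [1] gives the request $\tau$ a payoff $G(\tau,q)$ with $0<q\le(1-F(\tau))/2$. Appendix B shows that this is less than $G(\tau,0)$, so a slightly smaller request does better.

## IV. Numerical Experiments

We revisit the example of [1] with $c=2$, $\lambda_1=1$, $\lambda_2=3$ and $\psi=0$. From (5),

$$
P_2'(1.2)=1-0.2e^{-1.2}-2.2e^{-0.8}<-0.04,
$$

$$
P_1'(1.2)=1-2.6e^{-3.6}-4.6e^{-2.4}>0.5.
$$

Thus $v_2^*<1.2<v_1^*$, and the algorithm selects $i=2$. Since $L_2(x)\le x(2-x)\le1=P_2(1)$, we have $\ell=1$. The choice $t=1$ is therefore allowed, as [1] also states.

For this choice $P_1(t)=1$, while

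$$
L_1(1.1)=1.1(1-e^{-2.7})>1.02,\qquad L_1'(1.1)=1-4.3e^{-2.7}>0.7.
$$

So Case B applies and $a<1.1<b$. Player 1 uses the identity near $1.1$, and there is no tie at that request.

Consider player 2 with any demand $v\ge1.1$. The prescribed request $1$ earns $1$, whereas the request $1.1$ earns

$$
P_2(1.1)=1.1\,(1+e^{-1.1}-e^{-0.9})>1.018 .
$$

Hence this output is not an equilibrium in either sense, and [1, Theorem 6] is false as stated. By Corollary 6, this game has no AIF Nash equilibrium at all. By Theorem 5, the profile with $t=v_2^*\approx1.17$, which is plotted in [1], is an argsup equilibrium.

The Gaussian examples of [1] use exponential and Lomax densities, both of which are non-increasing. By Theorem 9, the chattering and three-switch strategies reported there cannot arise from the payoff formulas displayed in that paper.

## V. Conclusions

For two players with censored exponential demands, identity (6) and strict concavity decide which outputs of Lee's construction are equilibria. The original statement is false. In the argsup sense it needs exactly condition (8), which the largest allowed cap always satisfies. In the ordinary sense it also needs $t=c/2$, and the revised theorem follows in full. We have not addressed Nash equilibria outside the AIF family.

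## Appendix A: Proof of Lemma 4, Theorem 5 and Corollary 6

**Proof of Lemma 4.** Write $\lambda=\lambda_{-i}$. The functions $L_i$ and $P_i$ have the form $xg(x)-\psi(x)$, with

$$
g(x)=1-e^{-\lambda(c-x)}\quad\text{and}\quad g(x)=1-2e^{-\lambda h}\sinh\bigl(\lambda(x-h)\bigr),
$$

respectively. In both cases $g'<0$ and $g''\le0$ on $[h,c]$, so $(xg)''=2g'+xg''<0$. Since $\psi$ is convex, Statement 1 follows.

For $x>h$ we have $c-x<h$, so $X_{-i}\le c-x$ exactly when $V_{-i}\le c-x$. This gives the identity in (6). Also, $X_{-i}\ge x$ implies $V_{-i}\ge x$, and the converse holds if $s_{-i}(x)=x$. This gives the inequality and its equality case. ∎

**Proof of Theorem 5.**

*Statement 1.* Both strategies are the identity on $[0,t]$. By Lemma 4, $\bar p_k=P_k$ on $[0,t]$ for both players, and this function is strictly increasing there.

On $(t,c]$ we have $\bar p_j=L_j$, because $X_i\le t$. In Case A this never exceeds $P_j(t)$. In Case B it first reaches $P_j(t)$ at $a$, increases up to $b$, and then decreases. In either case $s_j$ satisfies (3).

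The strategy $s_i$ satisfies (3) exactly when

$$
\bar p_i(x)\le P_i(t)\qquad\text{for all }x\in(t,c]. \tag{9}
$$

For $x\in(t,a]$ we have $\Pr(X_j\ge x)=\gamma$, so (9) restricted to this interval is (8). In Case A, $a=c$ and we are done. In Case B, (8) at $x=a$ says that $P_i(a)\le P_i(t)$. Concavity and (6) then give $\bar p_i(x)\le P_i(x)\le P_i(t)$ for all $x>a$. Thus (8) and (9) are equivalent.

*Statement 2.* If $t=v_i^*$, then (9) follows from (6). In Case A, (7) shows that (8) is equivalent to $M_i\le P_i(t)$, that is, to $t\ge\ell$.

*Statement 3.* If $t>h$, then $s_j(t)=t$ and $\Pr(X_i=t)>0$. Hence $p_j(t)<\bar p_j(t)$, which violates (4). If $t=h$, player $i$ never requests more than $h$. Then $p_k=\bar p_k$ at every request that player $k$ makes, for $k=1,2$, so (3) and (4) coincide.

*Statement 4.* Take an AIF Nash equilibrium. Both strategies are the identity on $[0,h]$, where payoffs are strictly increasing, so Lemma 4 applies. Label the players so that $\beta=s_i(c)\le s_j(c)$, and suppose that $\beta>h$.

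Being AIF, $s_i$ equals $\beta$ on all of $[\beta,c]$, a set of positive probability. Hence

$$
p_j(\beta)<\bar p_j(\beta)=P_j(\beta).
$$

By (4), the requests $y=s_j(\beta)$ and $z=s_j(c)$ both earn at least $P_j(\beta)$. So neither equals $\beta$, and $h\le y<\beta<z$. Since $p_j\le P_j$, both $P_j(y)$ and $P_j(z)$ are at least $P_j(\beta)$. This contradicts strict concavity.

Therefore $s_i(v)=\min\{v,h\}$, and $p_j=L_j$ on $(h,c]$. If $M_j>P_j(h)$, the maximizer of $p_j$ on $[0,v]$ is unique for $v\ne a$. Since AIF functions are right-continuous, $s_j$ is the strategy of Case B. If $M_j\le P_j(h)$, the only request above $h$ that could be optimal is the maximizer of $L_j$. An AIF function that exceeds $h$ takes infinitely many values above $h$, so $s_j$ is the strategy of Case A. ∎

**Proof of Corollary 6.** By Theorem 5, the only candidates are the profiles $S(i,h)$, and such a profile is a Nash equilibrium exactly when (9) holds. Since $\bar p_i$ is the left limit of $p_i$ and $p_i\le\bar p_i$, condition (9) says that $\sup_{h<x\le c}p_i(x)\le P_{\rm safe}$. By (6), this forces $M_i\le P_{\rm safe}$, and in Case A it is equivalent to that inequality. The three statements follow. ∎

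## Appendix B: Proof of Theorem 9

Since $f$ is non-increasing, $\int_0^x(y-x/2)\bigl(f(y)-f(x/2)\bigr)dy\le0$. This gives the bound

$$
2\mu(x)\le xF(x)\le x, \tag{10}
$$

which is also used in [1]. At $q=0$ we have $D>0$, since $D^2/(n-1)$ is the variance of the non-constant variable $V\,\mathbb I(V\le x)$, where $V$ has density $f$. Differentiating in $q$ gives

$$
\partial_qD^2=(n-1)x(x-2m),\qquad
\partial_qW=-\frac{(n-1)x}{2D^3}\,B, \tag{11}
$$

where

$$
B(x,q)=2D^2+N(x-2m).
$$

The terms in $m^2$ cancel, so $B$ is affine in $q$. We show that $B(\tau,\cdot)$ is positive at both ends of an interval containing all relevant $q$.

First take $q=0$, and write $\phi=\Phi'$. The left derivative of $p_{\rm I}$ is

$$
p_{\rm I}'(x^-)=\Phi(W)-\psi'(x)-\frac{x\phi(W)}{D}+xf(x^-)\phi(W)\,\partial_qW. \tag{12}
$$

As $x\downarrow0$, we have $N\to c_n$ and $D\to0$, so $\phi(W)/D^3\to0$. Also $xf(x^-)\le1$, and $B$ stays bounded. Thus (12) tends to $1-\psi'(0)>0$, which proves $\tau>0$. By (10), $B(x,0)>0$ for small $x$.

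Suppose that $B(x,0)=0$ at some $x\in(0,\tau]$. By (10), $W<0$ and $2D=|W|(x-2\mu(x))\le|W|x$. The last term of (12) vanishes by (11). The standard tail bound

$$
\Phi(W)\le\int_{-\infty}^W\frac{u}{W}\,\phi(u)\,du=\frac{\phi(W)}{|W|}
$$

now gives $p_{\rm I}'(x^-)\le-\phi(W)/|W|<0$. This is impossible, since $p_{\rm I}$ is increasing on $(0,\tau]$. By continuity, $B(\tau,0)>0$.

Next take $x=\tau$ and $q^*=\tfrac12-\mu(\tau)/\tau$. By (10), $q^*\ge(1-F(\tau))/2$. On $[0,q^*]$ we have $2m\le\tau$, so $D$ stays positive by (11). At $q^*$ we have $2m=\tau$, so $B(\tau,q^*)=2D^2>0$.

Being affine, $B(\tau,\cdot)$ is positive on all of $[0,q^*]$. By (11), $\partial_qG(\tau,q)<0$ there. Substituting $q=(F(v)-F(\tau))/2$ proves the assertions about $p_{\rm F}$. ∎
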